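# The Price of Invariance: Independent Instruments and Worst-Case Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor whose residuals are independent of an instrument has the same risk under all interventions on that instrument. The best such predictor is known to be worst-case optimal if some intervention removes the hidden confounding. We determine how much it can lose otherwise. Under squared loss, the largest ratio between its risk and the minimax risk, over all equations for the response, equals $1/(1-\gamma^2)$. Here $\gamma$ is the correlation between covariates and confounder that interventions cannot remove. The formula holds for every set of interventions and every first stage whose unobserved inputs may all be confounded. We then find the smallest possible ratio for an instrument with $m$ values, when the covariates are continuous and the first stage permits identification. For invertible first stages it is $(m/(m-2))^2$, a form of the Alon–Boppana bound. For linear first stages with a fixed causal order the ratio is infinite, although least squares on balanced data loses at most a factor $m$.

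## 1. Introduction

When covariates $X$ and a response $Y$ share a hidden cause $U$, a regression function fitted in one environment can fail in another. If the environments are generated by an instrument $Z$, one can guard against this by requiring that $Y-f(X)$ be independent of $Z$. Saengkyongam et al. (2022, Theorems 4.1 and 4.2) prove that the risk of such an *invariant* predictor does not change under interventions within the support of $Z$. They also prove that the best invariant predictor, the target of their estimator HSIC-X-pen, is worst-case optimal if one of the interventions removes the confounding of the shifted covariates.

That assumption is strong, and the theorem gives no guarantee when it fails. In this work, we ask how much worse than the minimax predictor the best invariant predictor can then be. We call the largest ratio of their risks the *price of invariance*.

In Section 2, we express the price through a variant of maximal correlation. The upper bound is attained by adjusting the causal function with covariates that the instrument does not move. The lower bound rests on an identifiability result: an arbitrarily small perturbation of the noise eliminates all other invariant predictors.

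In Section 3, we consider instruments with $m$ values and minimize the price over first stages. For invertible first stages the minimum is infinite for $m=2$, equals $9$ for $m=3$, and is $1+4/m+O(m^{-2})$ for large $m$. It is attained by instruments that are independent of $X$, a case whose identifying power is discussed by Saengkyongam et al. (2022, Proposition 2.1). Table 1 gives an overview. The proofs are collected in Appendix A.

**Table 1.** The price of invariance. The last three rows concern diffuse designs, defined in Section 3.

| Design | Price | Result |
|---|---|---|
| $X=Z+U$, $U\sim\mathcal N(0,\sigma^2)$, interventions with $\mathbb E Z^2\le B$ | $1+\sigma^2/B$ | Prop. 2.3 |
| $m$ values, any first stage | $\ge m/(m-1)$, attained | Thm. 3.1 |
| $m$ values, invertible first stage | $\ge (m/(m-2))^2$, attained | Thm. 3.1 |
| $m$ values, linear with a fixed causal order | $\infty$ | Thm. 3.3 |

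### 1.1 Further Related Work

Worst-case optimality of causal or invariant predictors has been established under several conditions on the interventions (Rojas-Carulla et al., 2018; Christiansen et al., 2022; Gnecco et al., 2023; Kühne et al., 2026). For bounded shifts in linear models, Rothenhäusler et al. (2021) find the minimax linear predictor. Christiansen et al. (2022, Proposition 3.3) bound the distance between the causal function and any predictor that outperforms it. We are not aware of an earlier determination of the risk ratio. Identification from discrete independent instruments is studied by Dunker et al. (2014), Torgovitsky (2015) and Loh (2019). Lemma 2.2 below is close in spirit to Loh's genericity results.

Our tools come from information theory and spectral graph theory. The common part of two random variables is due to Gács and Körner (1973), and its relation to maximal correlation to Witsenhausen (1975). Trees give lower bounds on spectra by Kesten (1959), Alon and Boppana (see Nilli, 1991), and Feng and Li (1996). For measure-preserving group actions, such a bound and its attainment on the torus are in Pinochet Lobos and Pittet (2021). The torus construction goes back to Margulis (1973). Amenable groups are known not to expand (Schmidt, 1981).

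A first stage need not be invertible or preserve any measure, and we need one predictor that works in all environments simultaneously. We handle this by combining the square-root device of Herz (1970) with random signs.

## 2. The Price from Maximal Correlation

We use the structural causal model of Saengkyongam et al. (2022),
$$X:=g(Z,U,\epsilon_X),\qquad Y:=f^0(X)+h(U,\epsilon_Y).$$
The variables $Z,U,\epsilon_X,\epsilon_Y$ are jointly independent and take values in Borel subsets of Euclidean spaces, $X\in\mathbb R^d$, and all functions are Borel. Without loss of generality, $\epsilon_Y$ is uniform on $[0,1]$.

An intervention replaces the training law $\mathbb P^Z$ by a law $Q\ll\mathbb P^Z$, and $\mathbb E_Q$ denotes the resulting expectation. A *design* consists of the first stage $g$, the laws of $Z,U,\epsilon_X$, and a nonempty set $\mathcal I$ of interventions. We take $\mathcal I$ to be convex, as adding mixtures changes no worst-case risk. An *outcome equation* is a pair $(f^0,h)$ such that $f^0\in\mathcal F:=L^2(\mathbb P^X)$ and $h(U,\epsilon_Y)$ has mean zero and finite variance.

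Let $\mathcal F_{\rm inv}:=\{f\in\mathcal F: Y-f(X)\perp\!\!\!\perp Z\}$ and
$$R_{\rm inv}:=\inf_{f\in\mathcal F_{\rm inv}}\mathbb E\big[(Y-f(X))^2\big],\qquad R_{\rm opt}:=\inf_{f\in\mathcal F}\sup_{Q\in\mathcal I}\mathbb E_Q\big[(Y-f(X))^2\big].$$
Then $R_{\rm opt}\le R_{\rm inv}$. The *price of invariance* $\kappa$ of a design is the smallest $c\ge1$ such that $R_{\rm inv}\le c\,R_{\rm opt}$ for all outcome equations. We set $\kappa=\infty$ if there is no such $c$.

Part of $X$ may be unaffected by the instrument. We call $W=w(X)$ *exogenous* if $(W,U)\perp\!\!\!\perp Z$. Constants are exogenous, and so is the vector of covariates that are not descendants of $Z$. An exogenous $W$ is *exhaustive* if, for all bounded $\phi$,
$$\mathbb E[\phi(X)\mid Z,U]=\mathbb E[\phi(X)\mid U]\quad\Longrightarrow\quad\phi(X)\text{ is almost surely a function of }W.$$

If $X=g(Z,U)$, an exhaustive $W$ always exists. Consider the events in $\sigma(X)$ that agree almost surely with events in $\sigma(U)$. Up to null sets, they are generated by a single variable $W$, the *common part* of $X$ and $U$. It is exogenous because it is a function of $U$, and exhaustive because $\mathbb E[\phi(X)\mid Z,U]=\phi(X)$. Any model takes this form once $\epsilon_X$ is absorbed into $U$. This enlarges the set of outcome equations, since every unobserved input of $X$ may then be confounded.

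For $\eta\in L^2(\mathbb P^U)$, write $\tilde\eta:=\eta(U)-\mathbb E[\eta(U)\mid W]$, viewed as a fixed function of $(U,W)$. Define
$$\gamma^2:=\sup_{\eta:\ \mathbb E[\tilde\eta^2]\le1}\ \inf_{Q\in\mathcal I}\ \mathbb E_Q\big[\mathbb E_Q[\tilde\eta\mid X]^2\big].$$
If $W$ is constant and $\mathcal I=\{Q\}$, then $\gamma$ is the maximal correlation of $U$ and $X$ under $Q$.

**Theorem 2.1 (The price of invariance).** *For every exogenous $W$, we have $\kappa\le1/(1-\gamma^2)$. If $W$ is exhaustive, then*
$$\kappa=\frac1{1-\gamma^2},$$
*and $\kappa$ is also the smallest $c\ge1$ such that, for all bounded $\eta$ and $\phi$,*
$$\mathbb E\big[\operatorname{Var}(\eta(U)\mid W)\big]\le c\,\sup_{Q\in\mathcal I}\mathbb E_Q\big[(\eta(U)-\phi(X))^2\big].\tag{1}$$

If $X\perp\!\!\!\perp U\mid W$ under some $Q\in\mathcal I$, then $\gamma=0$. This recovers Theorem 4.2 of Saengkyongam et al. (2022) for squared loss.

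The upper bound uses only the predictors $f^0(X)+\psi(W)$. The class $\mathcal F_{\rm inv}$ can contain others, and a lower bound has to exclude them.

**Lemma 2.2 (An identifying perturbation).** *Let $W$ be exhaustive. There is a function $N$ of $(U,\epsilon_Y)$, with $\mathbb E[N\mid U]=0$ and $\mathbb E[N^2]<\infty$, such that for all $\delta>0$ and all Borel functions $\eta,\phi$,*
$$\eta(U)+\delta N-\phi(X)\perp\!\!\!\perp Z\quad\Longrightarrow\quad\phi(X)\text{ is almost surely a function of }W.$$

For constant $W$, such noise identifies the causal function, up to an additive constant, among all measurable functions. It is specially constructed and has polynomial tails. No special noise is needed if one asks only how much the predictors $f^0(X)+\psi(W)$ can lose: the answer is then the constant in (1).

**Proposition 2.3 (Two examples).**

(i) *Let $X=Z+U$, where $U\sim\mathcal N(0,\sigma^2)$ and $Z$ has a positive density on $\mathbb R$. Let $\mathcal I$ consist of all laws with a density and second moment at most $B$. Then $\kappa=1+\sigma^2/B$.*

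(ii) *Let $U$ be uniform on $\{1,2,3\}$, let $Z$ range over the identity and the three transpositions, and let $X=Z(U)$. Let $\mathcal I$ consist of the laws giving mass $1/3$ to the identity. Then $\kappa=1$, although $X$ and $U$ have a constant common part and are dependent under every intervention.*

Part (ii) shows that the order of the supremum and the infimum in $\gamma$ matters. It suffices that each function of $U$ can be deconfounded by an intervention of its own.

## 3. Instruments with Finitely Many Values

We now let $Z$ take each value in $\mathbb Z_m=\{0,\dots,m-1\}$ with positive probability, where $m\ge2$, and let $\mathcal I$ contain all laws on $\mathbb Z_m$. Except in Proposition 3.4, the first stage is $X=g_Z(U)$, and $W$ is the common part of $X$ and $U$.

We call the design *diffuse* if the conditional law of $X$ given $W$ almost surely has no atoms. Any bounded function of $W$ can be added to $f^0$ without violating independence, so identification of $f^0$ in $\mathcal F$ requires $W$ to be constant. Hence, if $X$ has no atoms, every design that permits identification is diffuse.

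**Theorem 3.1 (The smallest price with $m$ environments).** *Consider a diffuse design in which each $g_z$ is at most $k$-to-one. Then*
$$\kappa\ \ge\ \kappa_{m,k}:=\frac{km^2}{\big(\sqrt{(m-1)(km-1)}-1\big)^2}.$$
*In particular, invertible first stages satisfy $\kappa\ge(m/(m-2))^2$, which is infinite for $m=2$. Without any restriction on the $g_z$, every diffuse design satisfies $\kappa\ge\kappa_{m,\infty}:=m/(m-1)$. Each finite bound is attained.*

Invertibility in the unobserved input is the usual assumption of control function methods (Imbens and Newey, 2009). No smoothness or overlap between environments is needed here.

To see where the constant comes from, join each value $u$ to the $m$ points $g_z(u)$. Inequality (1) is a Poincaré inequality on this bipartite graph. A confounding function that varies slowly along the graph can be predicted from $X$ in all environments at once, and the causal function forgoes this gain. A small price therefore requires the graph to expand, and a diffuse design cannot expand better than a tree.

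### 3.1 Explicit and Random Optimal Designs

**Proposition 3.2 (Invertible designs with the smallest price).** *Let $m\ge3$.*

(i) *Let $U$ be uniform on $[0,1)^2$ and $X=A_ZU \bmod 1$, where $A_0$ is the identity and $A_1,\dots,A_{m-1}$ freely generate a subgroup of $SL_2(\mathbb Z)$. Then $\kappa=(m/(m-2))^2$.*

(ii) *Let $U$ be uniform on $\{1,\dots,L\}$, and draw $g_0,\dots,g_{m-1}$ independently and uniformly from the permutations of this set. Then $\kappa\to(m/(m-2))^2$ in probability as $L\to\infty$.*

For example, the three environments
$$X=(U_1,U_2),\qquad X=(U_1+2U_2,\,U_2),\qquad X=(U_1,\,U_2+2U_1)\pmod 1$$
use the classical free pair of Sanov. Their price is exactly $9$, and no diffuse invertible design with three environments does better. Part (ii) shows that the same constant is typical for finite state spaces. In both parts, $Z\perp\!\!\!\perp X$.

### 3.2 Linear and Monotone First Stages

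**Theorem 3.3 (Infinite and finite prices).**

(i) *Every diffuse design with $g_z(u)=b_z+L_zu$, where the matrices $L_z$ are invertible and lower triangular, has $\kappa=\infty$.*

(ii) *For some $m$, there is a diffuse design with scalar $U$, strictly increasing $g_z$ and $\kappa<\infty$.*

Part (i) covers linear structural equations for $X$ whose intercepts, coefficients and noise scales vary with $Z$ while the causal order stays fixed. The simplest case is $X=U+b_Z$ with Gaussian $U$ and $b=(0,1,\sqrt2)$. Here $W$ is constant, since a function with periods $1$ and $\sqrt2$ is constant almost everywhere. If $j$ is an integer with $j\sqrt2$ close to an integer, then $\cos(2\pi jX)$ predicts $\cos(2\pi jU)$ almost perfectly in all three environments.

Part (ii) shows that monotonicity alone does not force an infinite price. It relies on the monotone expanders of Bourgain and Yehudayoff (2013).

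The lower bounds persist when a little unconfounded noise is added to $X$.

**Proposition 3.4 (Small first-stage noise).** *Suppose that $g_Z(U)$ has a Lebesgue density and $W$ is constant. Let $\kappa_\sigma$ be the price for $X=g_Z(U)+\sigma\epsilon_X$ with $\epsilon_X\sim\mathcal N(0,I_d)$. Then $\liminf_{\sigma\downarrow0}\kappa_\sigma\ge\kappa_0$.*

### 3.3 Comparison with the Moment Restriction

**Proposition 3.5 (Weaker restrictions have a finite price).** *The least squares predictor $\mathbb E[Y\mid X]$ has worst-case risk at most $R_{\rm opt}/\min_z\mathbb P(Z=z)$. The least squares predictor subject to $\mathbb E[Y-f(X)\mid Z]=0$ has worst-case risk at most $CR_{\rm opt}$, where $C<\infty$ depends only on the design.*

In the designs of Theorem 3.3(i), replacing the moment restriction by independence can therefore increase the worst-case risk by an arbitrarily large factor. With three equally likely environments, least squares loses at most a factor $3$. The corresponding guarantee for invariance is at best $9$ in every diffuse invertible design.

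## 4. Conclusion and Future Work

The price of invariance is determined by the correlation between covariates and confounder that interventions cannot remove. For diffuse designs with finitely many environments it always exceeds one, and its minimum is given by the spectral radius of a tree.

Our results concern squared loss, exact independence and the least favourable outcome equation. A particular outcome equation may have a much smaller ratio, and so may predictors whose residuals are only approximately independent of $Z$. It would be useful to quantify that trade-off, and to find the smallest price among monotone scalar first stages.

## A. Proofs

### A.1 Proof of Lemma 2.2

Dividing by $\delta$, we may assume $\delta=1$. We construct a noise whose characteristic function, at selected frequencies, is a multiple of an indicator function of $U$.

Let $p_0$ be the probability density proportional to $s(y)+s(y-2\pi)+s(y+2\pi)$, where $s(y)=y^{-4}\sin^4(y/4)$. It is even and has finite variance, and its Fourier transform vanishes outside $[-1,1]$. Since $\sin^4+\cos^4\ge1/2$, we have $p_0(y)\ge c_0(1+|y|)^{-4}$ for some $c_0>0$.

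Let $\mathcal C$ be a countable algebra generating the Borel sets of the space of $U$. Let $(\tau_j,C_j)_{j\ge1}$ list every element of $\{2,2\sqrt2\}\times\mathcal C$ infinitely often. Let $J_j$ be the open interval with centre $t_j:=\tau_j+2^{-j-3}$ and radius $2^{-j-5}$. These intervals are disjoint.

Choose real even Schwartz functions $b_j$ with $\hat b_j$ supported in $J_j\cup(-J_j)$ and $\hat b_j(t_j)\ne0$. Scale them so that $|b_j|\le2^{-j}p_0$. As $\hat b_j(0)=0$, the function
$$p(y\mid u):=p_0(y)+\sum_{j\ge1}b_j(y)\mathbf 1_{C_j}(u)$$
is an even probability density in $y$, bounded by $2p_0$. Generate $N$ from $p(\cdot\mid U)$ by applying the quantile function to $\epsilon_Y$. Then $N$ has the stated moments, and
$$\mathbb E\big[e^{\mathrm it_jN}\mid Z,U,\epsilon_X\big]=\hat b_j(t_j)\mathbf 1_{C_j}(U).$$

Suppose that $\eta(U)+N-\phi(X)\perp\!\!\!\perp Z$. For every bounded $a$ with $\mathbb E[a(Z)]=0$, it follows that
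$$\mathbb E\big[a(Z)\mathbf 1_{C_j}(U)\,e^{\mathrm it_j(\eta(U)-\phi(X))}\big]=0.$$
Passing to the limit along subsequences, the same holds with $(t_j,C_j)$ replaced by any $(\tau,C)\in\{2,2\sqrt2\}\times\mathcal C$.

Because $Z\perp\!\!\!\perp U$, the products $a(Z)\mathbf 1_C(U)$ span a dense subspace of the orthogonal complement of $L^2(U)$ in $L^2(Z,U)$. Hence $e^{\mathrm i\tau\eta(U)}\,\mathbb E[e^{-\mathrm i\tau\phi(X)}\mid Z,U]$ is a function of $U$. Exhaustiveness, applied to real and imaginary parts, shows that $e^{-\mathrm i\tau\phi(X)}$ is a function of $W$ for both values of $\tau$. Their ratio is irrational, so the two exponentials determine $\phi(X)$. ∎

### A.2 Proof of Theorem 2.1

An intervention reweights $\mathbb P$ by a function of $Z$, so it preserves the law of $(U,W,\epsilon_Y)$. For $\eta\in L^2(\mathbb P^U)$, set $v(\eta):=\inf_Q\mathbb E_Q[\mathbb E_Q[\tilde\eta\mid X]^2]$. Since $W$ is a function of $X$,
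$$\sup_{Q\in\mathcal I}\mathbb E_Q\big[\operatorname{Var}_Q(\eta(U)\mid X)\big]=\mathbb E[\tilde\eta^2]-v(\eta).\tag{2}$$
Let $c_*\in[1,\infty]$ be the smallest constant in (1). We show that $\kappa\le1/(1-\gamma^2)\le c_*$, and that $c_*\le\kappa$ if $W$ is exhaustive. In each step we may assume that the right-hand side is finite.

**Step (1): $\kappa\le1/(1-\gamma^2)$.** Fix an outcome equation. Write $\xi=h(U,\epsilon_Y)$, $\eta(U)=\mathbb E[\xi\mid U]$ and $s^2=\mathbb E[\operatorname{Var}(\xi\mid U)]$. The residual of $f^0(X)+\mathbb E[\eta(U)\mid W]$ is a function of $(U,W,\epsilon_Y)$, so this predictor is invariant. Thus $R_{\rm inv}\le s^2+\mathbb E[\tilde\eta^2]$.

For any $\phi\in\mathcal F$, conditioning on $(Z,U,\epsilon_X)$ shows that the risk of $f^0+\phi$ under $Q$ equals $s^2+\mathbb E_Q[(\eta(U)-\phi(X))^2]$. By (2),
$$R_{\rm opt}\ge s^2+\mathbb E[\tilde\eta^2]-v(\eta)\ge s^2+(1-\gamma^2)\mathbb E[\tilde\eta^2]\ge(1-\gamma^2)R_{\rm inv}.$$

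**Step (2): $1/(1-\gamma^2)\le c_*$.** We use the minimax theorem of Fan (1953). It allows minimum and supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in one argument, and concave on a convex set in the other.

Fix a bounded $\eta$. The set $K=\{\phi\in\mathcal F:|\phi|\le\|\eta\|_\infty\}$ is convex and weakly compact. The quantity $\mathbb E_Q[(\eta(U)-\phi(X))^2]$ is affine in $Q$. In $\phi$ it is convex and, by dominated convergence, norm continuous on $K$, hence weakly lower semicontinuous. Moreover, $K$ contains a version of $\mathbb E_Q[\eta(U)\mid X]$. The minimax theorem, (1) and (2) now give
$$\mathbb E[\tilde\eta^2]\le c_*\big(\mathbb E[\tilde\eta^2]-v(\eta)\big).$$
The map $\eta\mapsto v(\eta)^{1/2}$ is $1$-Lipschitz on $L^2(\mathbb P^U)$, so this inequality extends to all square-integrable $\eta$. Therefore $\gamma^2\le1-1/c_*$.

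**Step (3): $c_*\le\kappa$.** Let $\eta,\phi$ be bounded. Subtracting a constant from both, we may assume $\mathbb E[\eta(U)]=0$. Consider the outcome equation $Y=\eta(U)+\delta N$. By Lemma 2.2, all invariant predictors are functions of $W$. Hence
$$\mathbb E\big[\operatorname{Var}(\eta(U)\mid W)\big]\le R_{\rm inv}\le\kappa R_{\rm opt}\le\kappa\Big(\delta^2\,\mathbb E[N^2]+\sup_Q\mathbb E_Q\big[(\eta(U)-\phi(X))^2\big]\Big).$$
Letting $\delta\to0$ gives (1) with $c=\kappa$. ∎

### A.3 Proof of Proposition 2.3

(i) If $\phi(Z+U)$ is almost surely a function of $U$, then $\phi$ is constant almost everywhere by Fubini's theorem. So the common part is constant. Under $Q=\mathcal N(0,B)$, the pair $(U,X)$ is Gaussian, and its maximal correlation equals its correlation (Gebelein, 1941). Thus $\gamma^2\le\sigma^2/(\sigma^2+B)$. Conversely, for $\eta(u)=u/\sigma$ and any $Q\in\mathcal I$, the Cauchy–Schwarz inequality gives
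$$\mathbb E_Q\big[\mathbb E_Q[\eta(U)\mid X]^2\big]\ge\frac{\mathbb E_Q[\eta(U)X]^2}{\mathbb E_Q[X^2]}\ge\frac{\sigma^2}{\sigma^2+B}.$$

(ii) The centred functions $\eta$ form a plane, and
$$\mathbb E_Q[\eta(U)\mid X=\cdot\,]=\tfrac13\eta+\tfrac23\sum_\tau w_\tau\,\eta\circ\tau,$$
where $w$ is an arbitrary probability vector on the transpositions. The points $\eta\circ\tau$ form an equilateral triangle with centre $0$ and circumradius $\|\eta\|$. Its inscribed disc contains $-\eta/2$, so some $w$ makes the expression vanish. Hence $\gamma=0$.

Under every $Q\in\mathcal I$, the event $X=U$ has probability $5/9$, whereas independence would give $1/3$. The common part is constant because all nine values of $(U,X)$ have positive training probability. ∎

### A.4 Proof of Theorem 3.1

For finitely supported measures, let $d(\mu,\nu)^2:=\sum_s(\sqrt{\mu\{s\}}-\sqrt{\nu\{s\}})^2$. By the reverse triangle inequality, $d$ does not increase when both measures are pushed forward by the same map. Let $U'$ be a copy of $U$ that is conditionally independent of $U$ given $W$.

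**Lemma A.1.** *Let $S$ be a Borel subset of a Euclidean space. Let $\mu_u$ be probability measures on $S$, and let $\nu_x$ be measures of mass at most one. Suppose that each family is a finite sum of point masses, with constant weights and locations that are Borel in the index. Suppose also that*
$$d(\mu_u,\nu_{g_z(u)})^2\le c\quad\text{for all }u,z.$$
*Let $\Lambda(u)$ be the union of the supports of $\mu_u$ and all $\nu_{g_z(u)}$, and let $q=\mathbb P(\Lambda(U)\cap\Lambda(U')\ne\emptyset)$. Then*
$$\kappa\ge\frac{1-q}{c\,(1+m\sqrt{2q})}.$$

*Proof.* Assume $\kappa<\infty$. For a finite Borel partition $(S_l)$ of $S$, define the vectors
$$a(u)=\big(\sqrt{\mu_u(S_l)}\big)_l,\qquad b(x)=\big(\sqrt{\nu_x(S_l)}\big)_l,\qquad D_z(u)=a(u)-b(g_z(u)).$$
Then $|a(u)|=1$ and $|D_z(u)|^2\le c$. Let $\bar q$ be the probability that some cell meets both $\Lambda(U)$ and $\Lambda(U')$. Outside this event, $\langle a(U),a(U')\rangle=\langle D_z(U),D_z(U')\rangle=0$.

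Let $e$ be a vector of independent uniform signs. We apply (1) to $\eta=\langle e,a\rangle$ and $\phi=\langle e,b\rangle$ and average over $e$. The left-hand side has mean
$$1-\mathbb E\big[|\mathbb E[a(U)\mid W]|^2\big]=1-\mathbb E\langle a(U),a(U')\rangle\ge1-\bar q.$$
The supremum on the right-hand side is $\max_ze^\top G_ze$, where $G_z=\mathbb E[D_z(U)D_z(U)^\top]$. Each $e^\top G_ze$ has mean $\operatorname{tr}G_z\le c$. By Jensen's inequality, its variance is at most
$$2\|G_z\|_F^2\le2\,\mathbb E\big\|\mathbb E[D_z(U)D_z(U)^\top\mid W]\big\|_F^2=2\,\mathbb E\big[\langle D_z(U),D_z(U')\rangle^2\big]\le2c^2\bar q.$$
So the maximum has mean at most $c(1+m\sqrt{2\bar q})$, and $1-\bar q\le\kappa c(1+m\sqrt{2\bar q})$. The sets $\Lambda(u)$ are finite, so $\bar q\downarrow q$ along refining partitions that separate points. ∎

The conditional law of $X$ given $W$ is a mixture, with positive weights, of the conditional laws of the $g_z(U)$. In a diffuse design, therefore, neither $g_z(U)$ nor $U$ has atoms given $W$.

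**Step (1): the unrestricted lower bound.** Take $\mu_u=\frac1m\sum_z\delta_{g_z(u)}$ and $\nu_x=\frac1m\delta_x$. Since $\nu_{g_z(u)}\le\mu_u$, their squared distance is at most the difference $1-1/m$ of their masses. Diffuseness gives $q=0$, so Lemma A.1 yields $\kappa\ge m/(m-1)$.

**Step (2): a free product.** Let $k<\infty$ and put
$$n=km,\qquad\rho=\frac{\sqrt{m-1}+\sqrt{n-1}}{\sqrt{mn}}.$$
Expanding the square gives $1-\rho^2=1/\kappa_{m,k}$.

Let $\Gamma=\langle\alpha,\beta\mid\alpha^m=\beta^n=1\rangle$. Regard each $a\in\Gamma$ as an edge joining the cosets $a\langle\alpha\rangle$ and $a\langle\beta\rangle$. The resulting graph is the $(m,n)$-biregular tree, whose adjacency operator has norm $\sqrt{m-1}+\sqrt{n-1}$ (Mohar and Woess, 1989). Lifting a function from the two kinds of cosets to $\Gamma$ multiplies its norm by $\sqrt m$ and $\sqrt n$, respectively. Hence, in $\ell^2(\Gamma)$,
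$$\sup\big\{\langle F,H\rangle:\ \|F\|=\|H\|=1,\ F(a\alpha)=F(a),\ H(a\beta)=H(a)\text{ for all }a\big\}=\rho.\tag{3}$$
The supremum is approached by nonnegative, finitely supported functions. By inversion, (3) also holds with left multiplication in place of right multiplication.

**Step (3): the lower bound for finite $k$.** The map $(u,z)\mapsto g_z(u)$ is at most $n$-to-one. By the Lusin–Novikov theorem, its fibres can be enumerated in a Borel way. This gives a Borel injection $\iota(u,z)=(g_z(u),j(u,z))$ into $S=\mathbb R^d\times\mathbb Z_n$.

Let $\alpha$ send $\iota(u,z)$ to $\iota(u,z+1)$ and fix all other points of $S$. Let $\beta$ send $(x,j)$ to $(x,j+1)$. This defines a Borel action of $\Gamma$ on $S$. For $\delta>0$, choose nonnegative, finitely supported $F,H$ as in (3) with $\langle F,H\rangle\ge\rho-\delta$. Set
$$\mu_u=\sum_{a\in\Gamma}F(a)^2\,\delta_{a\,\iota(u,z)},\qquad\nu_x=\rho^2\sum_{a\in\Gamma}H(a)^2\,\delta_{a(x,j)}.$$
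By the invariance of $F$ and $H$, these measures do not depend on the choice of $z$ and $j$. Thus $\mu_u$ and $\nu_{g_z(u)}$ are the images of $F^2$ and $\rho^2H^2$ under the same map $a\mapsto a\,\iota(u,z)$. It follows that
$$d(\mu_u,\nu_{g_z(u)})^2\le\|F-\rho H\|^2\le1-\rho^2+2\delta.$$

If $\Lambda(U)$ and $\Lambda(U')$ meet, then $\iota(U',0)=a\,\iota(U,0)$ for some $a$ in a finite set determined by $F$ and $H$. Given $U$, this leaves at most $C=C(m,k,\delta)$ possible values for $U'$. In a diffuse design we therefore have $q=0$. Lemma A.1 and $\delta\to0$ give $\kappa\ge\kappa_{m,k}$.

**Step (4): attainment.** We use the following consequence of Theorem 2.1.

(∗) If $U$ and $X$ have maximal correlation at most $r<1$ under the uniform intervention, then $W$ is constant and $\kappa\le1/(1-r^2)$.

For $k=\infty$, let $U=(U_0,\dots,U_{m-1})$ have independent uniform coordinates and let $X=U_Z$. For centred $\eta$, put $\eta_z(x)=\mathbb E[\eta(U)\mid U_z=x]$. The $\eta_z(U_z)$ are projections of $\eta(U)$ onto mutually orthogonal subspaces. Under the uniform intervention, therefore,
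$$\big\|\mathbb E[\eta(U)\mid X]\big\|^2=\Big\|\frac1m\sum_z\eta_z\Big\|^2\le\frac1m\sum_z\|\eta_z\|^2\le\frac{\|\eta\|^2}m.$$
So (∗) applies with $r^2=1/m$.

For finite $k$ with $\rho<1$, let $(V,Z)$ be uniform on $\Omega=\{\pm1\}^\Gamma\times\mathbb Z_m$. Let $\Gamma$ act by the shift on the first factor, with both $\alpha$ and $\beta$ adding $1$ to the second. Put $U=\alpha^{-Z}V$, which is independent of $Z$. Let $X$ be the $\beta$-orbit of $(V,Z)=(\alpha^ZU,Z)$. Both variables can be coded injectively by real numbers. A $\beta$-orbit has at most $k$ points with a given second coordinate, so each $g_z$ is at most $k$-to-one.

The functions of $U$ are the $\alpha$-invariant functions on $\Omega$, and the functions of $X$ are the $\beta$-invariant ones. The centred part of $L^2(\Omega)$ splits into two $\Gamma$-invariant subspaces.

- The first consists of the centred functions of $Z$. It contains no nonzero $\alpha$-invariant vector.
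- The second has the orthonormal basis $\sqrt m\,\mathbf 1\{Z=j\}\prod_{a\in A}V_a$, with $j\in\mathbb Z_m$ and $A\subset\Gamma$ finite and nonempty. The group permutes this basis with finite stabilizers. This subspace therefore embeds isometrically and equivariantly in a direct sum of copies of $\ell^2(\Gamma)$.

By (3), the maximal correlation is at most $\rho$, and (∗) applies. In both constructions $X$ has no atoms and $W$ is constant, so the designs are diffuse. ∎

### A.5 Proof of Proposition 3.2

(i) Form a bipartite multigraph on two copies of $\mathbb Z^2\setminus\{0\}$ by joining $l$ in the first copy to $A_z^\top l$ in the second, for each $z$. This graph covers the graph with two vertices and $m$ parallel edges. By freeness, the fundamental group of the component of $l$ is isomorphic to the stabilizer of $l$ in $\langle A_1^\top,\dots,A_{m-1}^\top\rangle$. Stabilizers of nonzero integer vectors in $SL_2(\mathbb Z)$ are cyclic, so each component has at most one cycle.

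Orient that cycle cyclically and all other edges towards it. If there is no cycle, orient all edges towards a root. Every vertex then has at most one outgoing edge.

Let $\eta,\phi$ be centred with unit norm. Put the weights $\omega=|\hat\phi|$ on the first copy and $\omega=|\hat\eta|$ on the second, so that $\sum_v\omega_v^2=2$. By Parseval's identity,
$$\sum_z\big|\mathbb E[\eta(U)\phi(A_zU)]\big|\le\sum_{v\to v'}\omega_v\omega_{v'}\le\frac12\sum_{v\to v'}\Big(\sqrt{m-1}\,\omega_v^2+\frac{\omega_{v'}^2}{\sqrt{m-1}}\Big)\le\sqrt{m-1}\sum_v\omega_v^2.$$
So (∗) applies with $r=2\sqrt{m-1}/m$. The design is diffuse, and Theorem 3.1 gives the matching lower bound.

(ii) The norm of a sum of $m$ independent uniform permutation matrices, restricted to centred vectors, converges in probability to $2\sqrt{m-1}$. This is the strong convergence theorem of Bordenave and Collins (2019), with the limiting norm computed by Akemann and Ostrand (1976). By (∗), with probability tending to one, $W$ is constant and $\kappa\le\kappa_{m,1}+o(1)$.

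When $W$ is constant, Step (3) of Section A.4 applies with $q\le C(m,1,\delta)/L$. Letting $L\to\infty$ and then $\delta\to0$ in Lemma A.1 gives the lower bound. ∎

### A.6 Proof of Theorem 3.3

(i) The maps $g_z$ generate a countable solvable group, which is amenable. So for each $\delta>0$ it has a finite nonempty subset $T$ with $|Tg_z\,\triangle\,T|\le\delta|T|$ for all $z$. For $s\in\mathbb R^d$, put $\mu_s=\nu_s=|T|^{-1}\sum_{a\in T}\delta_{a(s)}$. Then $d(\mu_u,\nu_{g_z(u)})^2\le\delta$. If $\Lambda(U)$ and $\Lambda(U')$ meet, then $U'$ lies in the countable orbit of $U$, so $q=0$. Lemma A.1 gives $\kappa\ge1/\delta$.

(ii) Bourgain and Yehudayoff (2013) construct a finite family $\Psi$ of increasing bi-Lipschitz maps $\psi:I_\psi\to[0,1]$, defined on intervals $I_\psi\subseteq[0,1]$, with the following property. For some $c>0$,
$$\Big|\bigcup_{\psi\in\Psi}\psi(A\cap I_\psi)\Big|\ge(1+c)|A|\quad\text{for all Borel }A\subseteq[0,1]\text{ with }|A|\le\tfrac12.$$
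Let $M$ be a common bi-Lipschitz constant. Let $U$ be uniform on $[0,1]$. Let the $g_z$ consist of the identity and a strictly increasing extension $[0,1]\to\mathbb R$ of each $\psi$.

For bounded $\eta,\phi$, put $b^2=\max_z\mathbb E[(\eta(U)-\phi(g_z(U)))^2]$. In $L^2(I_\psi)$,
$$\|\eta-\eta\circ\psi\|\le\|\eta-\phi\circ\psi\|+\|(\phi-\eta)\circ\psi\|\le(1+\sqrt M)\,b.$$
We now follow the usual proof of Cheeger's inequality. Let $\zeta$ be the positive or negative part of $\eta-\operatorname{med}(\eta)$. For $t\ge0$, the set $A_t=\{\zeta^2>t\}$ has measure at most $1/2$, so
$$c|A_t|\le M\sum_\psi\big|\{u\in A_t\cap I_\psi:\psi(u)\notin A_t\}\big|.$$
Integrating over $t$ and applying the Cauchy–Schwarz inequality gives
$$c\|\zeta\|^2\le M\sum_\psi\int_{I_\psi}|\zeta^2-\zeta^2\circ\psi|\le M|\Psi|(1+\sqrt M)^2\,\|\zeta\|\,b.$$
Hence $\operatorname{Var}(\eta(U))\le Cb^2$, with $C$ depending only on $\Psi$. Taking $\eta(U)=\phi(X)$ to be a bounded function of $W$ shows that $W$ is constant, so the design is diffuse. By (1), $\kappa<\infty$. ∎

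### A.7 Proof of Proposition 3.4

Let $\sigma>0$. For bounded $\phi$, we have $\mathbb E[\phi(X)\mid Z,U]=\bar\phi(g_Z(U))$, where $\bar\phi$ is the convolution of $\phi$ with a Gaussian density. If this is a function of $U$, it is almost surely constant, because $W$ is constant. The real analytic function $\bar\phi$ is then constant on a set of positive Lebesgue measure, and hence everywhere. Gaussian convolution is injective on bounded functions, so $\phi$ is constant almost everywhere. Thus constants are exhaustive for the noisy design.

By Theorem 2.1, whenever $\kappa_\sigma<\infty$,
$$\operatorname{Var}(\eta(U))\le\kappa_\sigma\max_z\mathbb E\big[(\eta(U)-\phi(g_z(U)+\sigma\epsilon_X))^2\big].$$
Suppose $c=\liminf_{\sigma\downarrow0}\kappa_\sigma$ is finite. Passing to the limit gives (1) for the noiseless design, with constant $c$, for bounded continuous $\phi$. These functions are dense in $L^2(\mathbb P^{g_Z(U)})$ and every environment has positive probability, so (1) holds for all bounded $\phi$. Therefore $\kappa_0\le c$. ∎

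### A.8 Proof of Proposition 3.5

The worst-case risk of any predictor is at most its training risk divided by $\min_z\mathbb P(Z=z)$. The training risk of least squares is at most $R_{\rm opt}$. This proves the first claim.

For the second, define $T:\mathcal F\to\mathbb R^m$ by $(Tf)_z=\mathbb E[f(X)\mid Z=z]$. Let $T^+$ be a linear right inverse on the finite-dimensional range of $T$. If $f$ has worst-case risk $b^2$, then every coordinate of $T(f^0-f)=(\mathbb E[Y-f(X)\mid Z=z])_z$ is at most $b$ in absolute value. The predictor $f+T^+T(f^0-f)$ satisfies the moment restriction and has training risk at most $(1+\sqrt m\,\|T^+\|)^2b^2$. The constrained least squares predictor has no larger training risk. Taking the infimum over $f$ gives the claim with $C=(1+\sqrt m\,\|T^+\|)^2/\min_z\mathbb P(Z=z)$. ∎
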